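# Pruning the Search for Relevant Features: What the Conflicts in a Sample Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A smallest set of features consistent with a training sample can be found by exhaustive search, or by a search that is pruned using *conflicts*, that is, pairs of examples of opposite class. The FOCUS-2 algorithm of Almuallim and Dietterich prunes in this way, and in their experiments it tests up to several hundred times fewer sets than exhaustive search. This paper determines how the saving scales for $m$ uniformly random examples over $n$ Boolean features.

First, it is shown that unless the sample is very large, FOCUS-2 retains asymptotically a fraction $\prod_{j=1}^k(1-2^{-j})>0.288$ of the $\binom nk$ sets of $k$ features. This holds for every target concept and every rule for choosing conflicts. For very large samples, FOCUS-2 is shown to behave like exhaustive search over $n-r$ features, where $r=2\log_2m-k$.

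The paper then proves that no method that branches on features and prunes by conflicts does substantially better, even with unlimited time to plan its search. For $m\ge2^k$, every such method retains at least $c_\epsilon\binom{n-\lceil(1+\epsilon)r\rceil}{k}$ sets, where $c_\epsilon>0$ depends only on $\epsilon$. Thus, for $2^k\le m\le2^{n/4}$, exhaustive search is optimal among these methods up to a constant factor as long as $k\log m=O(n)$, and this threshold is sharp.

## 1 Introduction

Exact algorithms for covering problems are commonly built from two steps: (i) find a constraint that the partial solution does not yet meet, and (ii) branch over the ways of meeting it, forbidding in each branch the choices already tried. The value of this scheme is usually established by experiment. An experiment, however, does not say whether the saving will persist as the problem grows.

Almuallim and Dietterich [1] applied the scheme to the MIN-FEATURES bias, which asks for as few features as will separate the positive examples from the negative ones. Their algorithm FOCUS-1 tests all sets of features in order of size. Their algorithm FOCUS-2 picks a conflict and branches over the features on which its two examples differ. With 9 relevant features out of 25, and 500 examples, FOCUS-2 made about 480 times fewer tests. They also observed that its number of tests tends to fall as examples are added.

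This paper asks how much of the search the conflicts of a random sample can remove. Two random examples differ on about half of the features, so one might expect a factor of two to be saved at each level. The measured factor, which is close to $2^9$, appears to agree.

The actual saving is far smaller. We prove that when $k(\log 2k)^2\log(mn)=o(n)$, the number of sets of size $k$ in the search tree of FOCUS-2 is

$$(\gamma_k+o(1))\binom nk,\qquad\text{where }\gamma_k=\prod_{j=1}^k(1-2^{-j}).$$

The constant $\gamma_k$ is also the probability that a random $k\times k$ matrix over $\mathbb F_2$ is invertible, and it decreases to $0.2887\ldots$. Each level therefore shrinks by a factor of less than $3.47$. For fixed $k$, this remains true for any sample of size $2^{o(n)}$.

We then turn to larger samples. When the relevant features are not too weak, each doubling of the sample removes, in effect, two features from the search.

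Finally, we ask whether a cleverer search could do better. We allow an algorithm to inspect the whole sample and to branch on any feature at any time. Our main result is a lower bound for all such algorithms. It is tight up to a constant factor when $k\log m=O(n)$. Beyond that point, it shows that the logarithm of the saving made by FOCUS-2 is asymptotically the best possible.

Related work comes from several directions. The greedy set cover heuristic for relevant features was analyzed under the uniform distribution in [2]. The branching rule of FOCUS-2 also appears in the hitting set enumeration algorithm MMCS [12], for which worst-case lower bounds were recently proved in [8]. Minimal hitting sets of random hypergraphs are counted in [6]. Lower bounds for whole classes of branching algorithms on random inputs go back to Chvátal [4]. Closest to our lower bound is the work on tree-like parameterized resolution [3, 5], which includes an $n^{\Omega(k)}$ bound for refuting $k$-cliques in random graphs [3]. For our problem, the standard argument from the width of the clauses gives only about $2^{-k}\binom nk$, which leaves the entire expected saving open. Algebraic methods learn concepts with few relevant features in time polynomially smaller than exhaustive search [11, 14], but they are not branching methods. We know of no earlier average-case analysis of FOCUS-2, and of no lower bound for this problem that is tight up to a factor independent of $k$.

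## 2 Preliminaries

We identify the features with the elements of $[n]=\{1,\dots,n\}$. A *sample* consists of $m\ge2$ instances, drawn independently and uniformly from $\{0,1\}^n$ and labeled positive or negative. Unless stated otherwise, the labels are arbitrary and may be chosen after the instances are seen, provided that equal instances receive equal labels.

A *pair* $e$ is a set of two examples, and $Z_e$ denotes the set of features on which they differ. A set of features *covers* $e$ if it meets $Z_e$. A *conflict* is a pair with different labels. A set of features is *sufficient* if it covers every conflict, and $p$ denotes the smallest size of a sufficient set.

We view pairs as edges of a graph on the examples. If a set $F$ of pairs is a forest, then the sets $Z_e$, $e\in F$, are independent and uniformly distributed. To see this, root each tree and draw the instances from the roots outward.

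The parameters $m$ and $k$ may depend on $n$. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$. We write $\log$ for the logarithm to base 2 and $H$ for the binary entropy function, and we set $\binom ak=0$ when $a<k$.

If $X$ is binomial or hypergeometric with mean $\mu$, then [9, Chapter 2]

$$Pr[|X-\mu|\ge t]\le2\exp\left(-\frac{t^2}{2\mu+2t/3}\right),\qquad Pr[X\le\mu/2]\le e^{-\mu/8}.\tag{1}$$

We also use the standard fact that, for $\theta\le1/2$, the probability of at most $\theta u$ heads in $u$ fair tosses is at most $2^{-(1-H(\theta))u}$.

## 3 Branching on Features

A *state* consists of two disjoint sets of features, written $(A,U)$. The features in $A$ are *chosen*, those in $U$ are *available*, and the rest are *excluded*.

FOCUS-2 starts from the root $(\emptyset,[n])$. At a state $(A,U)$ with $A$ insufficient, it selects a conflict $e$ not covered by $A$ for which $|Z_e\cap U|$ is smallest. For each $y\in Z_e\cap U$ it creates the child

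$$\bigl(A\cup\{y\},\ U\setminus(Z_e\cap[y])\bigr)$$

and tests whether $A\cup\{y\}$ is sufficient. The children are created in increasing order of $y$, as in the worked example of [1]. States are expanded first-in-first-out, and the algorithm stops at the first successful test.

For $k\le p$, let $N_k$ be the number of states at depth $k$ of this tree, with level $p$ generated in full. The algorithm makes exactly $N_k$ tests at each level $1\le k<p$, where FOCUS-1 makes $\binom nk$.

The following definition allows the branching to be arbitrary.

**Definition:** A *$k$-tree* is a binary tree of states with root $(\emptyset,[n])$. An internal node has $|A|<k$ and *queries* an available feature. The feature becomes chosen in one child (the answer *yes*) and excluded in the other (the answer *no*). Each leaf is of one of three kinds:

1. a *test* leaf, where $|A|=k$;
2. a *refuted* leaf, where some conflict is not covered by $A\cup U$;
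3. an *exhausted* leaf, where $|A\cup U|<k$.

The *cost* of the tree is its number of test leaves. □

The tree may depend on the sample in any way. For $k\le p$, FOCUS-2 gives a $k$-tree of cost $N_k$: at each of its states, query the features of $Z_e\cap U$ in order until the answer is yes. Likewise, a tree-like parameterized resolution proof [5] that no set of fewer than $k$ features is sufficient gives a $k$-tree whose cost is at most the size of the proof.

We *complete* a $k$-tree by querying, below each leaf, all remaining features in increasing order. In the completed tree, the sets of $k$ features correspond bijectively to the strings of $n$ answers that contain $k$ yeses.

## 4 Analysis of FOCUS-2

### 4.1 Samples of Moderate Size

Throughout this subsection we assume that

$$k(\log2k)^2\log(mn)=o(n),\tag{2}$$

and we fix a constant $0<\eta\le1/100$.

**Example:** Suppose that every uncovered conflict is covered by exactly half of the available features. The root then has $n/2$ children, and the $s$-th of these has $(n-s)/2$ children. Hence $N_2\approx3n^2/16\approx\frac38\binom n2$. □

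The next two lemmas show that the supposition in this example is nearly correct.

**Lemma 1** *With high probability, the following holds for every interval $I\subseteq[n]$ and every forest of $\ell\ge1$ pairs. If $X$ is the number of features in $I$ that cover none of these pairs, and $\mu=2^{-\ell}|I|$, then*

$$|X-\mu|\le\eta\mu+\frac{15\ell}{\eta}\ln(mn).$$

**Proof:** For a fixed interval and forest, $X$ is binomial with mean $\mu$. Let $t$ be the right-hand side. Since $\mu\le t/\eta$, inequality (1) bounds the probability of failure by $2e^{-\eta t/3}\le2(mn)^{-5\ell}$. There are at most $n^2$ intervals and $m^{2\ell}$ forests, and $\sum_{\ell\ge1}2n^2m^{2\ell}(mn)^{-5\ell}=o(1)$. □

**Lemma 2** *Suppose that the conclusion of Lemma 1 holds, that $n$ is large, and that $k\le p$. Let $(A,U)$ be a state of FOCUS-2 at depth less than $k$, and let $e$ be a conflict not covered by $A$. Then*

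$$\left|\,|Z_e\cap U|-\frac{|U|}2\,\right|\le2\eta|U|+\frac{2\eta^2n}{k}.$$

**Proof:** Let $e_1,\dots,e_i$ be the conflicts and $y_1,\dots,y_i$ the features chosen on the path to the state. Then

$$U=[n]\setminus\bigcup_{s=1}^i\bigl(Z_{e_s}\cap[y_s]\bigr).$$

The feature $y_s$ covers $e_s$ but no later member of the list $e_1,\dots,e_i,e$. These pairs are therefore distinct. They also form a forest. Indeed, if $e_s$ were the earliest edge of a cycle, then feature $y_s$ would change its value exactly once around that cycle.

Sort the chosen features as $z_1>\dots>z_i$, and put $z_0=n$ and $z_{i+1}=0$. For $0\le\ell\le i$, let $I_\ell=(z_{\ell+1},z_\ell]$. A feature in $I_\ell$ is available exactly when it covers none of the $\ell$ conflicts associated with $z_1,\dots,z_\ell$. Let $X_\ell$ be the number of available features in $I_\ell$, and let $Y_\ell$ be the number of these that do not cover $e$. We must bound $|\sum_\ell(Y_\ell-X_\ell/2)|$.

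Put $D=\lceil\log(k/\eta^2)\rceil$ and $\Delta=15D\ln(mn)/\eta$. For $\ell<D$ and $\mu=2^{-\ell}|I_\ell|$, Lemma 1 gives

$$|X_\ell-\mu|\le\eta\mu+\Delta,\qquad|Y_\ell-\mu/2|\le\eta\mu/2+\Delta,$$

the first inequality being trivial for $\ell=0$. In particular $\mu\le2(X_\ell+\Delta)$, and so

$$|Y_\ell-X_\ell/2|\le\eta\mu+\tfrac32\Delta\le2\eta X_\ell+2\Delta.$$

If $i\ge D$, the remaining available features lie in $[z_D]$ and cover none of the conflicts associated with $z_1,\dots,z_D$. By Lemma 1 there are at most $2\cdot2^{-D}n+\Delta$ of them, and each contributes at most $1/2$ to the error.

The total error is thus at most $2\eta|U|+\eta^2n/k+(2D+1)\Delta$. The last term is $o(n/k)$ by (2). □

We now measure the tree by following a random path through it, in the spirit of Knuth [10].

**Theorem 1** *Assume (2). With high probability, for every labeling with $p\ge k$,*

$$N_k=(\gamma_k+o(1))\binom nk.$$

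*This remains true, with a uniform error term, if an arbitrary uncovered conflict is selected at each state.*

**Proof:** Fix instances that satisfy Lemma 1, and let $T$ be a uniformly random set of $k$ features. Say that $T$ *reaches* the state $(A,U)$ if $A\subseteq T\subseteq A\cup U$. It reaches at most one state at each depth. Let $P_j$ be the probability that it reaches depth $k-j$. Then $P_k=1$ and $P_0=N_k/\binom nk$.

Given that $T$ reaches a state $(A,U)$ at depth $k-j$, where $j\ge1$, the set $T\setminus A$ is a uniformly random $j$-subset of $U$. Let $e$ be the conflict selected there, and write $u=|U|$ and $w=|Z_e\cap U|$. The set $T$ reaches no child exactly when it misses $Z_e\cap U$. This has probability

$$\pi=\prod_{s=0}^{j-1}\left(1-\frac w{u-s}\right).$$

Call the state *small* if $u<\eta jn/k$. If it is not small, then Lemma 2 gives $|w/u-1/2|\le4\eta$, while $j/u\le k/(\eta n)=o(1)$. Each factor of $\pi$ is then within $6\eta$ of $1/2$, and therefore

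$$|\pi-2^{-j}|\le6\eta j\,(0.56)^{j-1}.$$

If $T$ reaches a small state at depth $k-j$, then its answer string in the completed $k$-tree has at least $j$ yeses among its last $\lfloor\eta jn/k\rfloor$ positions. This string is uniformly distributed among those with $k$ yeses. The event therefore has probability at most $\binom kj(\eta j/k)^j\le(3\eta)^j$. It follows that

$$|P_{j-1}-(1-2^{-j})P_j|\le6\eta j\,(0.56)^{j-1}+(3\eta)^j.\tag{3}$$

The right-hand sides sum over $j\ge1$ to at most $35\eta$. Hence $|P_0-\gamma_k|\le35\eta$, and $\eta$ may be taken arbitrarily small. The rule for selecting conflicts was never used. □

The proof shows why the saving does not compound. A set with $j$ features still to be placed is pruned with probability only about $2^{-j}$, so only the last few levels remove a noticeable share of the sets.

A complete run stops partway through level $p$. The next result takes this into account, with the convention $\gamma_0=1$.

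**Corollary 1** *Assume (2), and let FOCUS-1 test the sets of each size in lexicographic order. With high probability, for every labeling with $p=k$, the total numbers of tests $M_1$ and $M_2$ made by FOCUS-1 and FOCUS-2 satisfy*

$$M_2\ \ge\ \frac{\gamma_{k-1}}2M_1-o\left(\binom nk\right)\ \ge\ \frac{M_1}7-o\left(\binom nk\right).$$

**Proof:** Let $t+1$ be the least feature that belongs to some sufficient set of size $k$. Let $g(w)$ be the probability that a random $k$-set meets a given set of $w$ features. The function $g$ is concave, $g(0)=0$, and its increments are at most $k/n$. Since $k=o(n)$, the sets of size less than $k$ are negligible in number, and $M_1\le(g(t)+o(1))\binom nk$. We may therefore assume $t\ge1$.

Consider the children of the root whose chosen feature is at most $t$. FOCUS-2 tests all of their descendants at depth $k$, because these come first in that level and none is sufficient. By Lemma 1, the number of these children is $w\ge(1-\eta)t/2-o(n/k)$. A random $k$-set reaches one of them with probability

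$$g(w)\ge\frac wt\,g(t)\ge\frac{1-\eta}2\,g(t)-o(1).$$

Inequality (3) holds, for $j<k$, when the probabilities are restricted to these subtrees. Thus $M_2\ge(\gamma_{k-1}g(w)-35\eta)\binom nk$, and the claim follows by letting $\eta$ tend to 0. □

### 4.2 Large Samples

The preference of FOCUS-2 for conflicts with few available features becomes useful when the sample is very large. Here we assume that the labels are given by a fixed target concept. The *influence* of a feature is the probability that flipping it changes the label of a uniformly random instance. A feature is *relevant* if its influence is positive.

**Theorem 2** *Suppose that every relevant feature has influence at least $\alpha$, and that $64n/\alpha^2\le m\le2^n$. Let*

$$v=\min\left\{n,\ \left\lfloor\log\frac{\alpha^2m^2}{32n}\right\rfloor\right\}.$$

*With high probability, for every $k\le v$ that does not exceed the number of relevant features, we have $p\ge k$ and*

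$$N_k\le\binom{n-v+k}k.$$

**Proof:** The assumptions give $m\le2^v$. We prove two claims.

**Claim 1:** With high probability, no set of fewer than $v$ features that omits a relevant feature is sufficient.

**Claim 2:** In that event, every state at depth at most $k$ has at most $n-v$ excluded features.

For Claim 1, it is enough to treat a set $W$ of exactly $v-1$ features that omits a relevant feature $x$. Replace the sample size by a Poisson variable of mean $m/2$. This variable is at most $m$ with probability at least $1/2$, so the original probability that $W$ is sufficient is at most twice the new one.

Call an instance *pivotal* if flipping $x$ changes its label. For each assignment $z$ to $W$, count the positive and the negative pivotal examples that agree with $z$. All these counts are independent Poisson variables. Flipping $x$ shows that the two counts for $z$ have the same mean $a_z$. Moreover,

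$$\sum_za_z\ge\frac{\alpha m}4,\qquad a_z\le\frac m{4\cdot2^{v-1}}\le\frac12.$$

If $W$ is sufficient, then no $z$ has both counts positive. This has probability at most $\exp(-\sum_z(1-e^{-a_z})^2)$. Using $1-e^{-a}\ge3a/4$ for $0\le a\le1/2$, and then the Cauchy–Schwarz inequality, we get

$$\sum_z(1-e^{-a_z})^2\ge\frac9{16}\cdot\frac{(\alpha m/4)^2}{2^{v-1}}\ge2n.$$

A union bound over the at most $2^n$ sets $W$ proves Claim 1. It also gives $p\ge k$.

Claim 2 is proved by induction on the depth. Let $(A,U)$ have depth less than $k$ and satisfy $|A\cup U|\ge v$. Some relevant feature $x$ is not in $A$, and $|A|\le v-1$. Choose a set $W$ of $v-1$ features with $A\subseteq W\subseteq(A\cup U)\setminus\{x\}$. By Claim 1, some conflict is not covered by $W$. That conflict, and hence also the one FOCUS-2 selects, is covered by at most $|A\cup U|-v+1$ available features. Each child therefore excludes at most $|A\cup U|-v$ further features, as required.

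Finally, a state at depth $k$ is determined by the numbers of features excluded at each of its $k$ steps. By Claim 2, these are nonnegative integers with sum at most $n-v$. There are $\binom{n-v+k}k$ such sequences. □

## 5 A Lower Bound for All Branching Algorithms

In this section we assume $1\le k\le\log m$. This is the natural range, since $\Omega(2^k)$ examples are needed to learn concepts with $k$ relevant features [1]. We write

$$r=2\log m-k,$$

so that $r\ge\log m\ge k$. A typical set of $k$ features leaves on the order of $2^r$ pairs uncovered.

The proof of Lemma 2 depended on the fixed order of the features. An arbitrary tree can steer the available set so that certain pairs become easy to use for refutation. We show that it can do this for only a few pairs at a time, and that random answers are likely to cover those pairs first. Bounding a tree by an adversary that answers its queries is a familiar method [3, 13]. The difficulty here is to lose no factor that grows with $k$.

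**Lemma 3** *For every $0<\epsilon\le1$ there is a constant $\tau\ge1$ with the following property. Let $u_0$ be an integer such that*

$$\max\{(1+\epsilon)r,\ \tau n/k\}\le u_0\le n-k.$$

*Then with high probability, for every labeling, every $k$-tree has cost at least $\frac12\binom{n-u_0}k$.*

The proof needs some preparation. Put $\beta=\epsilon/4$. Choose $0<\eta<1/4$ and a positive integer $L$ such that

$$\eta+4H(2\eta)\le\beta,\qquad(1-\eta/2)^L\le\eta/2.$$

Define $u_{i+1}=\min\{n,\ u_i+\lfloor\eta u_i\rfloor\}$, and let $d$ be the first index with $u_d=n$. Note that $u_0\ge\max\{k,n/k\}\ge\sqrt n$. For large $n$ we therefore have

$$u_i-u_{i-1}\le\eta u_{i-1}\quad(i\ge1),\qquad u_{i-1}\le(1-\eta/2)u_i\quad(1\le i<d).\tag{4}$$

Let $t_i=\lceil3u_i/(\beta u_0)\rceil$. These numbers are nondecreasing, and $t_i\le4(1+\eta)^i/\beta$.

**Definition:** An *$i$-state* is a state $(A,U)$ with $|U|=u_i$ and $|A|+|U|\ge k+(1-\eta)u_0$. A state $(A',U')$ *follows* $(A,U)$ if $A\subseteq A'$ and $A'\cup U'\subseteq A\cup U$. A pair $e$ is *open* at $(A,U)$ if $A$ does not cover it. It is *thin* if it is open and $|Z_e\cap U|<2\eta|U|$. □

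The root is an $i$-state for every $i\ge d$. At most $3^{|U|}$ states follow $(A,U)$. Note that we consider all pairs, whatever their labels.

**Definition:** An *$i$-witness* at an $i$-state $\sigma$ is a forest $F$ of pairs that satisfies one of the following conditions:

1. $F$ consists of a single pair that is thin at $\sigma$.
2. $i\ge L$, and there is an $(i-L)$-state $\sigma'$ following $\sigma$ such that the edges of $F$ can be partitioned into $t_i$ forests, each an $(i-L)$-witness at $\sigma'$. □

By induction, an $i$-witness has at most $t_i^{\,i}$ edges. The next lemma applies recursively the method of counting disjoint families due to Erdős and Tetali [7].

**Lemma 4** *At any fixed $i$-state, the expected number of $i$-witnesses is at most $2^{-\beta u_0}$.*

**Proof:** Write $h=H(2\eta)$. A given pair is thin at $(A,U)$ with probability at most $2^{-q}$, where $q=|A|+(1-h)u_i$. If $u_i\le4u_0$, then

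$$q\ge k+(1-\eta-4h)u_0\ge k+(1-\beta)u_0\ge k+r+\beta u_0,$$

because $r\le u_0/(1+\epsilon)\le(1-2\beta)u_0$. If $u_i>4u_0$, then $q\ge3u_0\ge2r+u_0$. In both cases $q\ge2\log m+\beta u_0$. The expected number of witnesses of the first kind is thus at most $\frac122^{-\beta u_0}$.

For the second kind we use induction on $i$. Whether a forest is a witness at a given state depends only on the sets $Z_e$ of its own edges. For edge-disjoint forests whose union is a forest, these events are therefore independent. Summing over $\sigma'$ and over all such $t_i$-tuples of forests, we find that the expected number is at most

$$3^{u_i}\left(2^{-\beta u_0}\right)^{t_i}\le(3/8)^{u_i}\le\tfrac122^{-\beta u_0}.\qquad\square$$

**Proof of Lemma 3:** By Lemma 4, with probability at least $1-L2^{-\beta\sqrt n}$ the root has no $i$-witness for any $d\le i<d+L$. Fix instances with this property, a labeling, and a completed $k$-tree.

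Let $n'=n-u_0+\lfloor\eta u_0\rfloor$. Choose $k$ of the positions $1,\dots,n'$ uniformly at random. Walk down the tree, answering yes to the queries at these positions and no to all others. This choice is the only randomness from now on.

Let $\sigma_i=(A_i,U_i)$ be the state after $n-u_i$ queries, so the index $i$ decreases along the walk. At most $n'-k$ of the first $n'$ answers are no. Hence $|A_i|+|U_i|\ge n-n'+k$, and $\sigma_i$ is an $i$-state.

For $1\le i<d$, consider families of $i$-witnesses at $\sigma_i$ that are edge-disjoint, have a forest as their union, and consist of pairs open at $\sigma_i$. Choose a maximal such family by a fixed rule, and let $J_i$ be the set of examples that it touches. This set is determined by $\sigma_i$. Put

$$K_i=2\left(\frac{4(1+\eta)^{i+L}}\beta\right)^{i+1},\qquad E_i=\frac{\eta^2u_i}2.$$

The *$i$-th window* consists of the queries made between $\sigma_i$ and $\sigma_{\max\{i-L,0\}}$. We say that *stage $i$ fails* if $|J_i|\le K_i$ and there is a pair $e\subseteq J_i$ such that the window queries at least $\lceil E_i\rceil$ features of $Z_e$, the first $\lceil E_i\rceil$ of which are all answered no.

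The lemma rests on two claims.

**Claim 1:** If no stage fails, then every pair $e$ open at $\sigma_0$ has $|Z_e\cap U_0|\ge\eta u_0$.

**Claim 2:** If $\tau$ is large enough in terms of $\epsilon$, then no stage fails with probability at least $1/2$.

To show Claim 1, we prove the following statements by downward induction on $i$.

- $(a_i)$, for $0\le i<d$: every pair $e$ open at $\sigma_i$ has $|Z_e\cap U_i|\ge\eta u_i$.
- $(b_i)$, for $L\le i<d+L$: no $i$-witness at $\sigma_i$ consists entirely of pairs open at $\sigma_{i-L}$.

For $i\ge d$, statement $(b_i)$ holds by the choice of the instances. Also, no pair is thin at the root, so $(a_{d-1})$ follows from (4). Now let $1\le i<d$, and assume $(a_i)$ and $(b_{i+L})$.

The family that defines $J_i$ has fewer than $t_{i+L}$ members. Otherwise the union of $t_{i+L}$ of them would contradict $(b_{i+L})$. Thus $|J_i|\le2t_{i+L}t_i^{\,i}\le K_i$. Since stage $i$ does not fail, any pair $e\subseteq J_i$ is covered once the window has queried $E_i$ or more features of $Z_e$.

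For $(a_{i-1})$, let $e$ be open at $\sigma_{i-1}$, and hence at $\sigma_i$. If $e$ is not thin at $\sigma_i$, then (4) gives

$$|Z_e\cap U_{i-1}|\ge2\eta u_i-\eta u_{i-1}\ge\eta u_{i-1}.$$

If $e$ is thin at $\sigma_i$, then $e\subseteq J_i$, since otherwise the witness $\{e\}$ could be added to the maximal family. As $e$ is still open at $\sigma_{i-1}$, fewer than $E_i$ features of $Z_e$ were queried between the two states. By $(a_i)$ and (4),

$$|Z_e\cap U_{i-1}|\ge\eta u_i-E_i=\eta(1-\eta/2)u_i\ge\eta u_{i-1}.$$

For $(b_i)$, suppose $i\ge L$. By (4), $u_{i-L}\le\eta u_i/2$. By $(a_i)$, for each pair $e$ open at $\sigma_i$ the window therefore queries at least $\eta u_i/2\ge E_i$ features of $Z_e$. It follows that no pair inside $J_i$ is open at $\sigma_{i-L}$.

Now suppose that $F$ is an $i$-witness at $\sigma_i$ whose pairs are all open at $\sigma_{i-L}$. The examples in any one component of $F$ agree on $A_{i-L}$, so that component contains at most one example of $J_i$. Adding $F$ to the maximal family then repeats no edge and creates no cycle. This contradiction proves $(b_i)$, and Claim 1 is statement $(a_0)$.

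To show Claim 2, put $\tau_i=ku_i/n$ and $c=\eta(1+\eta)^{-L}/4$, and let $i'=\max\{i-L,0\}$. The number of positions in $[n']$ that come after the $i$-th window is

$$u_{i'}-u_0+\lfloor\eta u_0\rfloor\ge\eta u_{i'}/2\ge2cu_i.$$

The number of yeses in these positions is hypergeometric with mean at least $2c\tau_i$. By (1), it is below $c\tau_i$ with probability at most $e^{-c\tau_i/4}$.

Within the window, at most $u_i$ positions of $[n']$ remain. So whenever at least $c\tau_i$ yeses are still to come, the next answer is yes with conditional probability at least $c\tau_i/u_i$. The feature to be queried next is determined by the earlier answers. Condition on the walk up to $\sigma_i$, and fix a pair $e\subseteq J_i$. The probability that $\lceil E_i\rceil$ successive features of $Z_e$, starting with the first in the window, are queried while at least $c\tau_i$ yeses remain and are all answered no is at most

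$$(1-c\tau_i/u_i)^{E_i}\le e^{-c\eta^2\tau_i/2}.$$

The probability that some stage fails is therefore at most

$$\sum_{i=1}^{d-1}\left(e^{-c\tau_i/4}+K_i^2e^{-c\eta^2\tau_i/2}\right).$$

By (4), $\tau_i\ge\tau(1-\eta/2)^{-i}$. On the other hand, $\ln K_i=O(i^2)$, with a constant that depends only on $\epsilon$. The sum is thus at most $1/2$, uniformly in $d$, once $\tau$ is large enough. This proves Claim 2.

Suppose now that no stage fails. Between $\sigma_0$ and the state after $n'-1$ queries, fewer than $\eta u_0$ features are queried. By Claim 1, the chosen and available features at the latter state cover every pair. The same is then true at all earlier states, so none of them is refuted. None is exhausted either, and the $k$-th yes comes by query $n'$. The walk therefore passes through a test leaf of the original tree.

Different choices of the $k$ positions lead to different test leaves. By Claim 2, the cost is at least $\frac12\binom{n'}k\ge\frac12\binom{n-u_0}k$. □

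The lower bound now follows.

**Theorem 3** *For every $0<\epsilon\le1$ there is a constant $c_\epsilon>0$ with the following property. Let $1\le k\le\log m$ and $r=2\log m-k$. With high probability, for every labeling, every $k$-tree has cost at least*

$$c_\epsilon\binom{n-\lceil(1+\epsilon)r\rceil}k.$$

**Proof:** Let $\beta$, $\eta$ and $\tau$ be as above, and put $s=\lceil(1+\epsilon)r\rceil$. We may assume $s\le n-k$, since otherwise the bound is zero.

Suppose first that $k<4\tau$. We have $r\le(1-2\beta)n$. Hence the probability that some pair differs on fewer than $\eta n$ features is at most $2^{k+r-(1-\beta)n}\le2^{4\tau-\beta n}$. If no pair does so, then no node of depth less than $\eta n$ is refuted. For large $n$ the cost is then at least

$$\binom{\lfloor\eta n\rfloor}k\ge(\eta/2)^{4\tau}\binom nk.$$

Suppose next that $k\ge4\tau$. If $s\ge\tau n/k$, apply Lemma 3 with $u_0=s$. Otherwise $k\le s<\tau n/k$, so $k\le\sqrt{\tau n}$. In this case apply Lemma 3 with $u_0=\lceil\tau n/k\rceil\le n/4+1$, and note that for large $n$

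$$\binom{n-u_0}k\ge\left(1-\frac{u_0}{n-k}\right)^k\binom nk\ge e^{-8\tau}\binom nk.\qquad\square$$

Theorems 1 and 3 also apply to the random hitting set problem. If only the first example is positive, the sets $Z_e$ of the conflicts are $m-1$ independent uniformly random subsets of $[n]$.

## 6 Comparing the Bounds

Let $N_k^*$ denote the least cost of a $k$-tree, so that $N_k^*\le\binom nk$, and $N_k^*\le N_k$ when $k\le p$. The possible saving is governed by the quantity

$$\lambda=\frac{kr}n,$$

which lies between $(k\log m)/n$ and $2(k\log m)/n$.

**Corollary 2** *Let $1\le k\le\log m$. In parts 2 and 3, suppose that the target has at least $k$ relevant features and that every relevant feature has influence at least $1/n$. The following statements hold with high probability.*

1. *If $\lambda=O(1)$ and $m\le2^{n/4}$, then $N_k^*=\Theta\left(\binom nk\right)$ for every labeling. The constants depend only on the bound on $\lambda$.*
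2. *If $\lambda\to\infty$ and $m=2^{o(n)}$, then both $N_k$ and $N_k^*$ equal $e^{-(1+o(1))\lambda}\binom nk$.*
3. *If $k/n\to\kappa$ and $(\log m)/n\to\mu$, where $0<\kappa\le\mu<1/2$, then both $\frac1n\log N_k$ and $\frac1n\log N_k^*$ equal*

$$(1-2\mu+\kappa)\,H\!\left(\frac{\kappa}{1-2\mu+\kappa}\right)+o(1).$$

**Proof:** We use the identity

$$\binom{n-s}k\Big/\binom nk=\prod_{i=0}^{k-1}\left(1-\frac s{n-i}\right).$$

For part 1, take $\epsilon=1/2$ in Theorem 3 and $s=\lceil3r/2\rceil$. For large $n$ we have $s/(n-k)\le4/5$, so the product is $e^{-O(\lambda)}$.

In parts 2 and 3 we have $\log m\ge\sqrt{\lambda n/2}\ge\sqrt n$ for large $n$. Theorem 2 therefore applies with $\alpha=1/n$, and $v-k=r-O(\log n)=(1-o(1))r$. Together with Theorem 3, it gives

$$c_\epsilon\binom{n-\lceil(1+\epsilon)r\rceil}k\le N_k^*\le N_k\le\binom{n-\lfloor(1-\epsilon)r\rfloor}k$$

for every fixed $\epsilon$. When $s$ and $k$ are $o(n)$, the product above is $e^{-(1+o(1))ks/n}$. Letting $\epsilon$ tend to 0 yields part 2. Part 3 follows in the same way from Stirling's formula. □

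These results suggest an explanation of the experiment in [1, Table I]. For $n=25$, $k=9$ and $m=500$, the value of $r$ is about 9, more than a third of all the features. The number $\binom{16}9=11440$ is of the same order as the roughly 5600 tests reported for FOCUS-2, whereas $\binom{25}9$ exceeds two million. This comparison is only an illustration, since the theorems are asymptotic. They do show that a saving of this size cannot persist at any fixed level when $n$ grows and the sample stays polynomial in $n$.

## 7 Summary and Conclusion

This paper measured how much the conflicts of a random sample can prune the search for a smallest sufficient set of features. Section 4 showed that, for samples of moderate size, FOCUS-2 retains a fraction $\gamma_k>0.288$ of level $k$, whichever conflicts it selects. It also showed that a large sample reduces the effective number of features by about $2\log m-k$. Section 5 proved a corresponding lower bound for every branching strategy. Section 6 combined the bounds and placed the onset of an unbounded saving at $k\log m\gg n$. With many irrelevant features and a sample of realistic size, a better branching order can therefore gain at most a constant factor.

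The following problems remain open:

- What is the exact constant for the best $k$-tree? Our constant $c_\epsilon$ is very small. The answer is not always $\gamma_k$, because sorting the features helps. For $k=2$, take many disjoint conflicts and sort the features in decreasing lexicographic order of the conflicts they cover. Branching always on the first uncovered conflict then costs about $n^2\sum_{t\ge2}2^{-t}(\frac12-2^{-t})=n^2/6$, a fraction $1/3$ of all pairs of features rather than $3/8$.

- Can the factor $(\log2k)^2$ be removed from condition (2)? What is the limiting fraction retained by FOCUS-2 when $\lambda$ tends to a positive constant?

- Our lower bound concerns trees that query one feature at a time and prune with one conflict at a time. Does it extend to searches that store and reuse derived constraints, or to instances with correlated features?

## References

[1] H. Almuallim and T. G. Dietterich, Learning Boolean Concepts in the Presence of Many Irrelevant Features, *Artif. Intell.*, 69 (1994) 279–305.

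[2] J. Arpe and R. Reischuk, When Does Greedy Learning of Relevant Features Succeed? A Fourier-based Characterization, ECCC Report TR06-065 (2006).

[3] O. Beyersdorff, N. Galesi and M. Lauria, Parameterized Complexity of DPLL Search Procedures, *ACM Trans. Comput. Logic*, 14(3) (2013).

[4] V. Chvátal, Determining the Stability Number of a Graph, *SIAM J. Comput.*, 6 (1977) 643–662.

[5] S. Dantchev, B. Martin and S. Szeider, Parameterized Proof Complexity, *Computational Complexity*, 20 (2011) 51–85.

[6] J. David, L. Lhote, A. Mary and F. Rioult, An Average Study of Hypergraphs and Their Minimal Transversals, *Theoret. Comput. Sci.*, 596 (2015) 124–141.

[7] P. Erdős and P. Tetali, Representations of Integers as the Sum of $k$ Terms, *Random Structures & Algorithms*, 1 (1990) 245–261.

[8] B. Hörmann and M. Schirneck, Minimal-to-Maximal Conversion Search Is Not Output-Polynomial, arXiv:2608.02159 (2026).

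[9] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs* (Wiley, New York, 2000).

[10] D. E. Knuth, Estimating the Efficiency of Backtrack Programs, *Math. Comp.*, 29 (1975) 121–136.

[11] E. Mossel, R. O'Donnell and R. A. Servedio, Learning Functions of $k$ Relevant Variables, *J. Comput. Syst. Sci.*, 69 (2004) 421–434.

[12] K. Murakami and T. Uno, Efficient Algorithms for Dualizing Large-Scale Hypergraphs, *Discrete Appl. Math.*, 170 (2014) 83–94.

[13] P. Pudlák and R. Impagliazzo, A Lower Bound for DLL Algorithms for $k$-SAT, in: *Proceedings of the Eleventh ACM-SIAM Symposium on Discrete Algorithms* (2000) 128–136.

[14] G. Valiant, Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem, *J. ACM*, 62(2) (2015).
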